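# Bayesian Network Structure Learning with a Subquadratic Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCD algorithm of Lee, Yang and Park recovers a Bayesian network on $n$ variables from a variable ordering and $\binom n2$ conditional independence tests. Later algorithms dispense with the ordering, but their bounds remain at least quadratic. We present a deterministic algorithm called *ACD* that needs no ordering and removes the quadratic term. Combined with a known post-processing step, it learns the equivalence class of a network with bounded in-degree, $r$ roots and maximum degree $\Delta$ from $O(n(r+\Delta+\log n))$ tests. We prove a matching lower bound, which holds even for randomized algorithms that are given the ordering. One variant uses an ordering to keep the conditioning sets small. Another allows latent variables and makes an optimal $O(n(r+\log n))$ tests when Markov blankets have bounded size.

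## 1 Introduction

A Bayesian network describes which features of a domain depend directly on which others. When there are many features, a sparse network has far fewer arcs than pairs of nodes. It is therefore natural to ask whether the network can be learned without examining every pair.

Lee, Yang and Park [1] proved that, given a variable ordering, one conditional independence (CI) test per pair suffices. On the empty network every pair must be tested, so this count is optimal in the worst case. In the empty network, however, every node is a root. We show that, at bounded in-degree, only many roots or a large degree can force a quadratic cost.

**Main result.** *Fix $d\ge2$, and let $1\le r\le n$ and $3\le\Delta<n$. The worst-case number of CI tests needed to learn networks with $n$ nodes, in-degree at most $d$, at most $r$ roots and degree at most $\Delta$ is*
$$\Theta\big(n(r+\Delta+\log n)\big).$$
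*This holds both for learning the equivalence class without an ordering and for learning the exact structure with one.*

For example, a network with one root and bounded degree is learned with $O(n\log n)$ tests, whatever its treewidth. The upper bounds are Corollary 1 and Theorem 3, and the lower bound is Theorem 5.

## 2 Bayesian Networks

The structure of a Bayesian network is a directed acyclic graph $G$ on a set $\mathcal V$ of $n\ge2$ variables. A *test* asks whether $X\perp Y\mid S$, for two single variables $X,Y$ and a set $S\subseteq\mathcal V\setminus\{X,Y\}$. It is *positive* if the answer is "dependent". As in [1], the answers are assumed to agree with d-separation in $G$. Without an ordering, they determine $G$ only up to Markov equivalence.

Constraint-based algorithms go back to PC and its relatives [2]. For in-degree $d$, MARVEL [3] makes $O(n^2+nd^22^d)$ tests, against a worst-case lower bound of $\Omega(n^2+nd2^d)$. Its quadratic term is the cost of finding the Markov blankets, by Grow-Shrink [4] or total conditioning [5]. The same term occurs in its extension to latent variables [6]. The recent algorithm GAS [7] makes $n^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. That result addresses the exponential part of the cost, whereas ours addresses the quadratic part.

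Subquadratic bounds are known for trees with separator queries [8], and for Gaussian undirected models of bounded treewidth and degree with covariance queries [9]. They are also known for some tree-like directed graphs with path queries [10]. We know of no earlier subquadratic bound for CI tests that covers all single-root networks of bounded degree.

We write $\Pi_X$ for the parents of $X$, and $An(S)$ for the ancestors of $S$, including $S$. A *root* has no parents and a *sink* has no children. The graph $G$ has $m$ arcs, $r$ roots, maximum in-degree $d$ and maximum total degree $\Delta$. Put $\lambda=\lceil\log_2n\rceil$.

The *moral graph* $M$ is the undirected graph obtained by making each *family* $\{X\}\cup\Pi_X$ a clique. The neighbors of $X$ in $M$ form its Markov blanket. Let $D$ be the maximum degree of $M$, and let $p$ be the number of pairs at distance one or two in $M$. Since $D\le d\Delta$ and $|E(M)|\le nd^2$,
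$$p\le |E(M)|+\sum_X\binom{\deg_M X}{2}\le D\,|E(M)|\le nd^3\Delta. \tag{1}$$

A *trek* is a path without colliders. Every node of a trek is an ancestor of one of its ends. Two nodes are marginally dependent exactly when a trek joins them, which is the case if they have a common ancestor. We also use two published results.

- **Moralization [11].** $X\perp Y\mid S$ if and only if $S$ separates $X$ from $Y$ in the moral graph of $G[An(\{X,Y\}\cup S)]$.
- **MARVEL [3, Proposition 14].** Given all Markov blankets, the equivalence class can be found with $O(nd^22^d)$ tests.

## 3 Anchored Causal Discovery

This section presents *ACD* (Anchored Causal Discovery), which learns $M$. Theorem 1 gives a criterion for when no edge is missing. Theorem 2 proves the algorithm correct and counts its tests.

### 3.1 ACD Algorithm

The algorithm first selects a set $Z$ of *centers*. It scans the variables and adds one to $Z$ if it is marginally independent of each center chosen so far. Distinct centers have disjoint ancestor sets, and each of these sets contains a root. Hence $|Z|\le r$, and the scan takes at most $nr$ tests. Every other node is joined to a center by a trek.

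The algorithm then grows a subgraph $K$ of $M$ on $\mathcal V$. Let $N(X)$ be the set of neighbors of $X$ in $K$, and let $N[X]=N(X)\cup\{X\}$.

- A node $Y\notin N[X]$ is an *anchor* of $X$ if it is a center or has a $K$-neighbor in $N(X)$.
- $K$ is *closed* if it contains every edge of $M$ whose ends have a common $K$-neighbor.

As in Grow-Shrink [4], we test $X$ given its current blanket estimate $N(X)$. The difference is that we test it only against its anchors.

**Lemma 1.** *Let $P_0,\dots,P_k$ be a path of $K$ with $P_0\in Z$ and $P_k\notin N[X]$. For some $i$, the node $P_i$ is an anchor of $X$ and $P_i,\dots,P_k$ all lie outside $N[X]$.*

*Proof.* Take the least $i$ such that $P_i,\dots,P_k$ lie outside $N[X]$. If $i=0$, then $P_i$ is a center. Otherwise $P_{i-1}\in N[X]$, and $P_{i-1}\ne X$ because $P_i\notin N(X)$. □

**Theorem 1.** *Suppose that for every $X$ and every anchor $Y$ of $X$ there is a set $S\subseteq N(X)$ with $X\perp Y\mid S$. Then $K$ contains the skeleton of $G$. If $K$ is also closed, then $K=M$.*

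*Proof.* We first show that $K$ contains every trek that starts at a center. Otherwise, cut such a trek after its first missing edge, obtaining $P_0,\dots,P_k,X$. Lemma 1 gives an anchor $P_i$ of $X$ such that the trek $P_i,\dots,P_k,X$ avoids $N(X)$. This trek is active given every subset of $N(X)$, a contradiction.

Every edge of $G$ lies on a trek that starts at a center, by the following two cases.

1. *The edge has an end in $An(Z)$.* Take a shortest directed path from one of its ends to $Z$. This path avoids the other end. Together with the edge, it forms the required trek.
2. *The edge is $U\to V$ with $V\notin An(Z)$.* Take a trek from a center to $U$, possibly of length zero. Its nodes lie in $An(Z\cup\{U\})$, so it avoids $V$. Appending $U\to V$ creates no collider.

Any remaining edge of $M$ joins two parents of a common child, so it belongs to $K$ if $K$ is closed. □

It remains to turn a positive test into a new edge. Bisection is the usual tool in learning hidden graphs [12], but here it meets an obstacle. Dependence is not monotone in the conditioning set, because conditioning both blocks paths and opens colliders. The next lemma resolves this.

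For $W\subseteq\mathcal V\setminus\{X,Y\}$, let the *probe* $\langle X,Y;W\rangle$ be the test of $X$ and $Y$ given $\mathcal V\setminus(W\cup\{X,Y\})$.

**Lemma 2.**

*(a) If $W$ contains no sink, then $\langle X,Y;W\rangle$ is positive if and only if $M$ has a path from $X$ to $Y$ with all inner nodes in $W$.*

*(b) For any $W$, if $\langle X,Y;W\rangle$ is negative and $\langle X,Y;W\cup\{U\}\rangle$ is positive, then $U$ is not a sink.*

*Proof.* (a) Every node is an ancestor of a sink, so $An(\mathcal V\setminus W)=\mathcal V$. Apply moralization.

(b) Some active path becomes blocked when $U$ is added to the conditioning set. Adding a node closes no collider. So $U$ is an inner non-collider of this path, and it has a child. □

Thus bisection, even without monotonicity, certifies a node as a non-sink, and probes on certified nodes are monotone. Each node needs to be certified only once. The next lemma extracts edges from monotone probes.

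**Lemma 3.** *Let $Y\notin N[X]$, and let $W\subseteq\mathcal V\setminus(N[X]\cup\{Y\})$ contain no sink. If $\langle X,Y;W\rangle$ is positive, a procedure $\mathrm{Trace}(X,Y,W)$ finds some number $j\ge1$ of edges of $M$ with at most $4j\lambda$ tests. At least $j/2$ of these edges are not in $K$, and no two lie in a common clique of $M$.*

*Proof.* The *blocks* are $\{X\}$, $\{Y\}$ and the components of $K[W]$. Let $A,B$ be nonempty $K$-connected subsets of two different blocks. Let $R\subseteq W$ be a union of other blocks. Choose $a\in A$ and $b\in B$, and make the probe
$$\langle a,b;(A\cup B\cup R)\setminus\{a,b\}\rangle .$$
Its third argument lies in $W$, because $X$ and $Y$ are singleton blocks. By Lemma 2(a), it decides whether $A$ and $B$ are connected in $M[A\cup B\cup R]$. If so, we say that $R$ *joins* them.

Define $\mathrm{Link}(A,B;B_1,\dots,B_k)$ for blocks $A,B$ that are joined by $B_1\cup\dots\cup B_k$. It first finds by bisection, with at most $\lambda$ tests, the least $i\ge0$ such that $B_1\cup\dots\cup B_i$ joins them.

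1. *If $i=0$,* list $A$ so that every initial segment is connected in $K$. Bisection finds the shortest segment adjacent to $B$ in $M$. Its last node $a$ has a neighbor in $B$. The same search on $B$, against $\{a\}$, finds such a neighbor $b$. Return the edge $ab$. This takes at most $2\lambda$ more tests.
2. *If $i>0$,* return the edges of $\mathrm{Link}(A,B_i;B_1,\dots,B_{i-1})$ followed by those of $\mathrm{Link}(B_i,B;B_1,\dots,B_{i-1})$.

In case 2, $A$ and $B$ lie in different components of $M[A\cup B\cup B_1\cup\dots\cup B_{i-1}]$. Both components are adjacent to $B_i$, so both recursive calls are legitimate.

Consider the graph on the blocks in which two blocks are adjacent if an edge of $M$ joins them. By induction, the returned edges form an induced path from $A$ to $B$ in this graph. Indeed, in case 2 the two halves, apart from $B_i$, lie in the two different components just described.

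Trace calls Link on $\{X\}$, $\{Y\}$ and all the other blocks. If $j$ edges are returned, there are $2j-1$ calls, of which $j$ are in case 1. Hence at most $4j\lambda$ tests are made.

Because the path of blocks is induced, no two returned edges lie in one clique. The first edge is new, since $W\cup\{Y\}$ avoids $N(X)$. Edges between components of $K[W]$ are new as well. Thus at least $\max(1,j-1)\ge j/2$ edges are new. □

The operation *Close* makes $K$ closed. While some pair $U,V$ is nonadjacent in $K$, has a common $K$-neighbor, and has never been examined by Close, it makes the probe $\langle U,V;\emptyset\rangle$. It adds $UV$ to $K$ if the probe is positive, which by Lemma 2(a) means $UV\in M$.

**Algorithm 1.** *ACD*

```
Input: variables 𝒱, CI tests
Output: the moral graph M
Select the centers Z;  K ⇐ empty graph;  C ⇐ ∅
while some ordered pair (X,Y), with Y an anchor of X, is unmarked do
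   if X ⊥ Y | N(X) then
      mark (X,Y)
   else
      R ⇐ 𝒱 \ (N[X] ∪ {Y})
      while ⟨X,Y; C∩R⟩ is negative do
         list R \ C as U_1,…,U_k;  W_i ⇐ (C∩R) ∪ {U_1,…,U_i}
         bisect for an i with ⟨X,Y;W_{i-1}⟩ negative and ⟨X,Y;W_i⟩ positive
         add U_i to C
      end while
      add the edges of Trace(X,Y,C∩R) to K;  Close
   end if
end while
return K
```

**Theorem 2.** *For every Bayesian network, ACD returns $M$ in polynomial time, using at most*
$$2nr+3p+12m\lambda$$
*tests. It needs neither an ordering nor any of the parameters $r,m,d,\Delta$.*

*Proof.* In the inner loop, the probe on $W_0$ is negative. The probe on $W_k=R$ is the test of $X,Y$ given $N(X)$, so it is positive. Bisection keeps a negative lower index and a positive upper index, and therefore finds $i$ within $\lambda$ tests. By Lemma 2(b), $C$ never contains a sink.

Each pass enlarges $C\cap R$, so the inner loop ends, and Lemma 3 then applies. Hence $K\subseteq M$ throughout. Each pass of the outer loop marks a pair or adds an edge, so the algorithm stops in polynomial time.

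At the end, $K$ is closed and every anchor pair is marked. Since $N(X)$ only grows, each mark records an independence given a subset of the final $N(X)$. Theorem 1 gives $K=M$.

To count the tests, let
$$\Phi=\sum_{X\in\mathcal V}\big(\text{number of components of }K[\{X\}\cup\Pi_X]\;-\;1\big).$$
Initially $\Phi=m$, and $\Phi$ is nonnegative and never increases. Whenever Trace is called, $K$ is closed, so the components of $K$ within a family are cliques. Each new edge lies in some family and therefore merges two of its components. By Lemma 3, the edges of one call lie in different families. So Trace returns at most $m$ new edges in the whole run. It is thus called at most $m$ times and returns at most $2m$ edges.

The tests are now bounded as follows.

- Selecting the centers takes at most $nr$.
- Tests that mark a pair number at most $nr+2p$.
- Close takes at most $p$.
- Trace takes at most $8m\lambda$.
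- Positive outer tests and the final probes of the inner loops number at most $2m$.
- Additions to $C$ take at most $m(1+\lambda)$, since there are at most $m$ non-sinks.

Their sum is at most $2nr+3p+12m\lambda$. □

Passing the output to MARVEL and using (1) gives the following.

**Corollary 1.** *The equivalence class of any Bayesian network can be learned with $O(nr+p+m\log n+nd^22^d)$ tests. For fixed $d$ this is $O(n(r+\Delta+\log n))$.*

One may abandon ACD after $\binom n2$ tests and probe all pairs instead. The resulting bound is never worse than that of MARVEL by more than a constant factor.

### 3.2 Variant Algorithms

**Small conditioning sets.** A probe may condition on almost all variables. Given an ordering, we can trade the size of the conditioning sets against the number of tests. The case $k=1$ of the following algorithm is SCD itself, and (2) extends [1, Theorem 1] from a node to a subtree.

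**Theorem 3.** *Given an ordering and an integer $1\le k\le n$, the exact structure can be learned with at most*
$$nr+n^2\Delta/k+n\Delta+m(1+\lceil\log_2k\rceil)$$
*tests, each conditioning on at most $kD$ variables. For $k=n$ this is $O(n(r+\Delta)+m\log n)$.*

*Proof.* Process the nodes in order. When $Y$ is reached, the network $H$ on its predecessors is known. For each processed non-root, fix one incoming arc permanently. These arcs form a forest $F$ with at most $r$ trees.

A *group* is the node set $T$ of a connected subgraph of $F$. Let $X$ be its first node. Let $MB_H(T)$ be the set of nodes outside $T$ that are adjacent to $T$ in the moral graph of $H$. We claim that
$$X\perp Y\mid MB_H(T)\iff T\cap\Pi_Y=\emptyset. \tag{2}$$
If $T$ contains a parent of $Y$, a directed path from $X$ through $T$ to $Y$ is active. Otherwise, adding $Y$ to $H$ creates no moral edge that meets $T$. Then $MB_H(T)$ separates $T$ from $Y$ in the moral graph of the enlarged network, and moralization gives the independence.

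Partition $F$ into groups of size at most $k$ as follows. While a tree has more than $k$ nodes, take a deepest node whose subtree has more than $k$ nodes. Cut off the largest subtree rooted at one of its children, which has between $k/\Delta$ and $k$ nodes. This yields at most $r+n\Delta/k$ groups.

Test each group by (2), and discard it if the test is negative. If the test on $T$ is positive, bisect on the initial segments of $T$ in the ordering, which are again groups. This finds a parent $U$ with at most $\lceil\log_2k\rceil$ tests. Replace $T$ by the components of $F[T\setminus\{U\}]$. There are at most $1+c(U)$ of them, where $c(U)$ is the number of children of $U$ in the final forest.

Summing over all $Y$ gives the bound, because $\sum_{U\to Y}c(U)\le\Delta\sum_Uc(U)\le n\Delta$. □

**Latent variables.** With latent common causes, the independences among the observed variables are described by m-separation in a *maximal ancestral graph* (MAG) [13]. For the rest of this section, $G$ is such a graph. It has directed and bidirected edges, no directed cycle, and no bidirected edge between a node and its ancestor. Any two nonadjacent nodes are separated by some set. Roots and sinks are still the nodes without parents and without children, respectively.

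Now $M$ denotes the *augmented graph*. It joins two nodes if $G$ has a *collider path* between them, meaning a path whose inner nodes are all colliders. Its neighborhoods are the Markov blankets, and $D$ is its maximum degree.

Moralization holds with augmented graphs in place of moral graphs [13]. In particular, nonadjacent nodes $A,B$ of $G$ are nonadjacent in the augmented graph of $G[An(\{A,B\})]$, since otherwise no set would separate them. Hence
$$A\perp B\mid S_{AB}, \tag{3}$$
where $S_{AB}$ is the neighborhood of $A$ in that graph.

The bound $|Z|\le r$ and Lemmas 1–3 keep their proofs. The proof of Theorem 1 shows that ACD finds all treks from the centers, all edges meeting $An(Z)$, and all directed edges. Bidirected edges may be missed, so we add a second phase.

This phase uses an operation *Local*. It tests $A\perp B\mid S$ for every $A$, every $S\subseteq N(A)$, and every $B\notin S\cup\{A\}$ within distance two of $A$ in $K$, reusing old answers. It adds $U$ to $C$ whenever such an $S$ separates $A,B$ and $S\setminus\{U\}$ does not.

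**Algorithm 2.** *ACD-Latent*

```
Run ACD, keeping Z, C and K;  K_1 ⇐ K;  erase all marks
Add to C every node with two K_1-neighbors that are nonadjacent in K_1
Local
while some (X,Y), with X ∈ C∪Z and Y an anchor of X, is unmarked do
   W ⇐ C \ (N[X] ∪ {Y})
   if ⟨X,Y;W⟩ is negative then
      mark (X,Y)
   else
      add the edges of Trace(X,Y,W) to K;  Close;  Local
   end if
end while
```

**Theorem 4.** *ACD-Latent determines the equivalence class of a MAG with $O(nr+nD\log n+nD^22^D)$ tests. For fixed $D$ this is $O(n(r+\log n))$.*

*Proof.* Two collider paths that end at the same sink concatenate to a walk whose inner nodes are colliders. Deleting loops gives a collider path. So the $M$-neighbors of a sink form a clique. As $K_1$ is closed, the second line adds no sink to $C$. Neither does Local, by Lemma 2(b). Thus Trace is applicable and $K\subseteq M$ throughout.

Over both phases, Trace returns at most $nD/2$ new edges, and $C$ receives at most $n$ nodes. There are $O(nr+nD^2)$ marks and closing probes, and Local makes at most $nD^22^D$ tests. This gives the stated count. We now show that the final $K$ equals $M$.

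1. *$K$ contains every edge $PQ$ of $M$ with $P,Q\in C\cup Z$.*

   Suppose that $PQ$ is missing. If $P\in Z$, then $P$ is an anchor of $Q$, and $(Q,P)$ cannot have been marked, by Lemma 2(a). The case $Q\in Z$ is symmetric. So neither is a center, and we may assume that $P$ entered $C$ no later than $Q$.

   Take a shortest path from $Z$ to $P$ in $K_1$. Its inner nodes were put in $C$ by the second line. Lemma 1 gives an anchor $Y$ of $Q$ such that the part of the path from $Y$ to $P$ avoids the final $N[Q]$. When $(Q,Y)$ was marked, $Q$ was in $C$, and hence so was $P$. All inner nodes of the $M$-path $Y,\dots,P,Q$ were then in $W$. The probe was therefore positive, a contradiction.

2. *Let $U\notin An(Z)$, and suppose that $K$ contains all edges of $G[An(U)]$. Then some edge of $G$ that belongs to $K$ joins a node of $C\cup Z$ to $U$ and has an arrowhead at $U$.*

   Since $K$ contains all edges meeting $An(Z)$, it contains all edges of $G[An(Z\cup\{U\})]$. Being closed, it also contains the augmented graph of this subgraph, by induction along collider paths.

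   Let $P_0,\dots,P_k=U$ be a shortest trek from $Z$ to $U$. Its last edge has an arrowhead at $U$, since otherwise the trek would be a directed path from $U$ to $Z$.

   For $0<i<k$, the nodes $A=P_{i-1}$ and $B=P_{i+1}$ are nonadjacent in $G$. To see this, suppose they are adjacent and shorten the trek by the edge $AB$. If the edge preceding $A$ has an arrowhead at $A$, then $A\to P_i\to B$, which forces $A\to B$. So $A$ does not become a collider, and by symmetry neither does $B$. This contradicts minimality.

   The set $S_{AB}$ of (3) is contained in $N(A)$. It separates $A$ and $B$, whereas no set omitting $P_i$ does. Hence Local put $P_i$ in $C$. It follows that $P_{k-1}\in C\cup Z$.

3. *$K$ contains every bidirected edge.*

   Otherwise, choose a missing edge $U\leftrightarrow V$ with $|An(\{U,V\})|$ minimal. Neither end lies in $An(Z)$. Both $An(U)$ and $An(V)$ are proper subsets of $An(\{U,V\})$, so no edge within either is missing.

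   Step 2 gives nodes $P,Q\in C\cup Z$ and edges $PU,QV\in K$ with arrowheads at $U$ and $V$. Here $P\ne V$ and $Q\ne U$, because $UV\notin K$. If $P=Q$, closedness gives $UV\in K$. Otherwise $P,U,V,Q$ is a collider path, so its nodes form a clique of $M$. Step 1 gives $PQ\in K$. Closedness then gives $UQ\in K$, and next $UV\in K$. Both cases are contradictions.

Thus $K$ contains the skeleton, and closedness gives $K=M$. A pair that is nonadjacent in $M$ is separated by all the remaining variables. For a pair that is adjacent in $M$ but not in $G$, Local has found a separating set, by (3). From the skeleton and one separating set for each nonadjacent pair, the complete orientation rules of [14] produce the equivalence class without further tests. □

## 4 Optimality Results

We now show that the bounds cannot be improved for fixed $d$, or for fixed $D\ge3$ in the latent case. The algorithms in this section may be randomized and are given an ordering. They make at most $t$ tests and must find the skeleton with probability at least $2/3$. Throughout, $n$ is sufficiently large.

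### 4.1 Networks

We use three families. The members of each family share an ordering and have distinct skeletons.

**Combs.** Put $\rho=\min(r,\lfloor n/2\rfloor)$, $\ell=\lfloor n/(2\rho)\rfloor$ and $L=\rho\ell\ge n/4$. Fix $\rho$ directed paths of $\ell$ nodes each. Attach $L$ *leaves* as children of these $L$ nodes by an arbitrary bijection. The remaining nodes prolong one of the paths in a fixed way. There are $L!$ combs. Each has $\rho$ roots, in-degree one and degree at most three.

**Brushes.** For $\Delta\ge4$, take a directed path of $\lfloor n/(\Delta-1)\rfloor$ nodes, and give each node $\Delta-2$ leaf children. The remaining nodes prolong the path. Call this tree $G_0$. For sibling leaves $X,Y$ with $X$ earlier in the ordering, let $G_{XY}$ be $G_0$ with the arc $X\to Y$ added. These networks have one root, in-degree at most two and degree at most $\Delta$.

**Chains.** Let $n=3q+2$. Take *units* $u_i\to v_i$ for $0\le i\le q$, and $q$ further nodes called *connectors*. Arrange these items in an arbitrary alternating sequence that starts with unit $0$. A connector $w$ that follows unit $a$ and precedes unit $b$ has one of two *types*:
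$$u_a\to w\leftarrow u_b\qquad\text{or}\qquad u_a\to w\to v_b.$$
There are $2^q(q!)^2$ chains. The skeleton of each is a tree of degree at most three. The common ordering lists the $u_i$, then the connectors, then the $v_i$.

### 4.2 Lower Bounds

The terms $nr$ and $n\Delta$ below have analogues for learning connected components [15] and for learning trees with separator queries [8]. Our proofs allow arbitrary conditioning sets.

We use one counting fact. If, in a finite rooted tree, the product of the numbers of children along every root-to-leaf path is at most $B$, then there are at most $B$ leaves. Indeed, a uniformly random descent reaches each leaf with probability at least $1/B$.

**Theorem 5.** *Let $1\le r\le n$ and $3\le\Delta<n$. Learning networks with at most $r$ roots, degree at most $\Delta$ and in-degree at most two requires $t=\Omega(n(r+\Delta+\log n))$. The combs alone require $t=\Omega(n(r+\log n))$.*

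*Proof.* Fix the random bits so that the algorithm solves at least $\frac23L!$ combs.

1. *The term $n\log n$.* There are at most $2^t$ answer sequences, so $2^t\ge\frac23L!$.

2. *The term $nr$.* Initially all leaves are *unexposed*. Call a test *fresh* if it is positive and at least one of its two ends is an unexposed leaf. After a fresh test, expose those ends by revealing their parents.

   Fix the positions of the $k\le L$ fresh tests, and replay the run. A test that is not fresh can be answered from the exposed information. It is negative if an end is unexposed. Otherwise the path between its ends, if any, is known and has no colliders.

   At a fresh test, both ends lie in the same tree. So there are at most $L/\rho$ possibilities if one leaf is exposed, and at most $L^2/\rho$ if two are. At most $\min(2k,L)$ leaves are exposed in total, and each complete replay determines the output. The number of solved combs is therefore at most
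   $$\sum_{k=0}^{L}\binom tk\rho^{-k}L^{\min(2k,L)}.$$

   Suppose that $t\le\varepsilon L\rho$, where $\varepsilon=e^{-9}/4$. The terms with $k\le L/4$ sum to at most $e^{\varepsilon L}L^{L/2}$. Each other term is at most $(4e\varepsilon)^kL^L\le e^{-2L}L^L$. Since $L!\ge(L/e)^L$, the sum is $o(L!)$, a contradiction. Hence $t=\Omega(L\rho)=\Omega(nr)$.

3. *The term $n\Delta$.* For $\Delta=3$ this follows from step 1, so let $\Delta\ge4$. We claim that only a test with ends $X,Y$ distinguishes $G_{XY}$ from $G_0$.

   Paths that avoid the new arc have no colliders and behave identically in both networks. Let $P$ be the common parent of $X$ and $Y$. A path that uses the new arc and whose pair of ends is not $\{X,Y\}$ finishes with $P,X,Y$ or $P,Y,X$. If it is active, so is the path of $G_0$ obtained by skipping its next-to-last node. This proves the claim.

   With the same random bits, the algorithm is correct on both networks with probability at least $1/3$. So on $G_0$ it tests each sibling pair with probability at least $1/3$. Therefore
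   $$t\ge\frac13\left\lfloor\frac n{\Delta-1}\right\rfloor\binom{\Delta-2}2=\Omega(n\Delta).\qquad\square$$

This completes the proof of the main result. Combs are also MAGs with $D\le3$, so Theorem 4 is optimal for every fixed $D\ge3$.

The combs are disconnected when $\rho>1$. The last theorem shows that the number of roots nevertheless cannot be replaced by the number of components.

**Theorem 6.** *Learning the chains, which are connected and have degree at most three, requires $t=\Omega(n^2)$.*

*Proof.* Fix the random bits so that at least two thirds of the chains are solved. A chain has $2q$ *links*, each from an item to its successor. Call a test *fresh* if it is positive and the path between its ends uses an unexposed link. After a fresh test, expose all links and connector types on that path.

For a run with $k$ fresh tests, record their positions and the number of links that each one exposes. Record also which end of each comes first in the chain, and the types of any ends that are connectors. There are at most $\binom tk\binom{2q}k8^k$ records.

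Fix a record and replay the run. If the ends of a test lie in one unit or are joined by exposed links, its answer can be computed, because all colliders are sinks. Any other test that is not fresh is negative.

At a fresh test, follow the chain from the first end, naming the successor at each new link. For the last new link the successor is forced: it is the first item of the exposed stretch that contains the other end. The types of the inner connectors are forced too. Since the path is active, such a connector is a collider exactly when it is in the conditioning set.

The $i$-th exposed link into a connector has at most $q-i+1$ possibilities, and the same holds for links into units. The product of the numbers of choices is thus at most $(q!)^2$ with $k$ factors omitted. If $a$ of these belong to connectors, the omitted factors have product at least $a!(k-a)!\ge k!/2^k$. Consequently,
$$\frac23\,2^q\le\sum_k\binom tk\binom{2q}k\frac{16^k}{k!}\le\sum_k\frac{(32tq)^k}{(k!)^3}\le\exp\big(3(32tq)^{1/3}\big).$$
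This gives $t=\Omega(q^2)$. □

## 5 Conclusion and Future Work

For bounded in-degree, structure learning takes $\Theta(n(r+\Delta+\log n))$ CI tests, and knowing the variable ordering saves at most a constant factor in the worst case. The cost is subquadratic exactly when $r$ and $\Delta$ are both $o(n)$. With bounded Markov blankets, $\Theta(n(r+\log n))$ tests remain necessary and sufficient in the presence of latent variables.

These results count exact tests, as do the theorems of [1]. They do not bound the sample size, and the running time of ACD is only claimed to be polynomial. Two questions remain.

- **Conditioning sets:** Theorem 3 limits their size when an ordering is known. We do not know the best trade-off for networks with few roots.
- **Error propagation:** A wrong answer can place a sink in $C$ and invalidate later probes. An analysis of such errors, in the spirit of the EP power of [1], is needed before ACD is applied to finite data.
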